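# The exact trade-off between control performance and communication cost in event-triggered control without the dead-beat assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear plant with nondegenerate Gaussian noise receives packets of commands over an erasure link. A packet is sent when the state leaves a compact set. Demirel, Gupta, Quevedo and Johansson computed the communication rate and quadratic loss of this loop for dead-beat packets, a finite time-out and independent losses. They remarked that other controllers appear intractable. We remove all three restrictions: the packet may be any linear function of the state, the time-out may be absent, and the channel may be any finite-state Markov channel with positive transition probabilities. If a certain Lyapunov exponent is negative, the rate is a ratio of two series of Gaussian integrals. Otherwise, triggering saves no communication. If a certain spectral radius is below one, the loss is a ratio of the same kind. Otherwise, it is infinite for every positive definite state weight. The series converge superexponentially for every threshold, and they terminate for dead-beat packets.

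**Index Terms.** Event-triggered control; Packetized control; Markov channels; Fredholm determinants

## I. Introduction

A periodic controller occupies the network whether or not the plant needs attention. An event-triggered controller waits until the state is large. To choose its threshold, a designer must know how much communication is saved and how much performance is given up. Both quantities are hard to compute, because the threshold makes the loop nonlinear and its state non-Gaussian.

### A. Related Work

Exact analyses have relied on a reset at each transmission. Åström and Bernhardsson [2] and Meng and Chen [3] reset the state by impulse control. Demirel, Gupta, Quevedo and Johansson [1], the closest earlier work, treated plants of any order by sending a complete dead-beat sequence in each packet. They describe the time-out as essential to their analysis, and they regard the calculation for a general controller as apparently intractable.

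Later exact results trigger on an estimation error, which a received packet also resets. Chakravorty and Mahajan evaluated scalar threshold policies through Fredholm equations [4] and studied Markov channels [5]. Zhang et al. [6] computed the rate of a scalar loop with a time-out. Demirel et al. [7] obtained closed forms in any dimension for a randomized trigger that preserves Gaussianity.

Less is known without a reset. The trade-off for the state-threshold controller in [8] is evaluated by simulation. Delimpaltadakis et al. [9] bound sampling statistics of a sample-and-hold loop by finite abstractions. In time-series terms, the loop is a threshold autoregression, whose stationary law is explicit only in special cases [10]. We know of no exact evaluation of the loop in [1] for a general controller.

Our tools are classical. Comparing two Markov chains through a fundamental kernel goes back to Schweitzer [11]. We use Fredholm's determinants [12], and estimate their coefficients by the method of Grothendieck and Ruelle [13], [14]. The second-moment operator comes from the theory of jump linear systems [15]. One converse uses a theorem of Bougerol and Picard [16].

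### B. Main contributions of the paper

We keep the protocol of [1]. We assume a positive definite noise covariance, a compact silent region, and a finite-state channel with positive transition probabilities. For every linear packet law and every time-out, including none, we prove the following.

1. The communication rate has an exact expression, even for unstable loops (Theorem 3).
2. The quadratic loss has an exact expression under a spectral condition. For a positive definite state weight, this condition is also necessary for a finite loss (Theorem 4).
3. The series in these expressions converge superexponentially (Proposition 6). The expressions can also be approximated using only integrals of the dimension of the plant, whatever the time-out (Proposition 7).

For dead-beat packets and independent losses, only two terms of each series survive. They give the reception rate and the loss of [1].

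### C. Outline of the paper

Section II describes the loop. Section III presents the scalar case, and Section IV states the general results. Section V contains examples and Section VI concludes. Proofs are in the Appendix.

### D. Notation

We write $\phi(y;\xi,\Sigma)$ for the density of $\mathcal N(\xi,\Sigma)$ and $|x|$ for the Euclidean norm. The norm of a signed measure is its total variation. A kernel and its density share a symbol. A kernel $P$ maps a function $\psi$ to $P\psi$ and a measure $\beta$ to $\beta P$. Products of kernels are compositions.

## II. Problem formulation

### A. Control architecture

The controller observes the state at every step. It sends packets to a buffered actuator over an erasure link with reliable acknowledgements. The actuator applies zero input when it has no command.

### B. Process model

The plant is
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_k\in\mathbb R^n,$$
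where the $w_k\sim\mathcal N(0,W)$ are independent of each other and of $x_0$, and $W\succ0$. Controllability is not required.

### C. Controller design and performance criterion

Fix a packet length $\nu\ge1$, arbitrary gains $K_0,\dots,K_{\nu-1}$, a time-out $T\in\mathbb N_0\cup\{\infty\}$, and a compact *silent region* $D\subset\mathbb R^n$ of positive volume. The loop starts with a transmission attempt at time $0$ and follows three rules.

- If the attempt at time $k$ fails, then $u_k=0$ and a new attempt is made at time $k+1$.
- If it succeeds, then $u_{k+j}=K_jx_k$ for $0\le j<\nu$, and no further attempt is made during these steps.
- From time $k+\nu$, the controller stays silent, with zero input, while the state is in $D$, but for at most $T$ steps. It then makes the next attempt.

Define
$$\Phi_0=I,\quad \Phi_{j+1}=A\Phi_j+BK_j,\quad F=\Phi_\nu,\qquad W_j=\sum_{l<j}A^lW(A^l)^\top,\quad V=W_\nu .$$
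A received packet moves the state from $x$ to a vector with law $\mathcal N(Fx,V)$. In [1], $K_j=K(A+BK)^j$, $F=0$, $D=[-\epsilon,\epsilon]^n$ and $T<\infty$.

Let $r$ and $\tilde r$ be the long-run numbers of receptions and attempts per time step. For $Q_x,Q_u\succeq0$, the loss is
$$J=\lim_{N\to\infty}\frac1N\sum_{k<N}\big(x_k^\top Q_xx_k+u_k^\top Q_uu_k\big).$$
These limits are understood almost surely. Their existence is part of the results.

### D. Communication channel

The channel state $\theta_k$ is a Markov chain on a finite set $\mathcal I$, independent of the noise. Its transition matrix $\Gamma$ has positive entries. Given $\theta_k=i$, an attempt fails with probability $p_i\in[0,1]$, independently of everything else. Not all $p_i$ equal one. Independent losses with probability $p$ correspond to $|\mathcal I|=1$.

### E. Discussion

When $F\ne0$, a reception does not erase the past, so the renewal argument of [1] is unavailable. We compare the loop with the *reference loop* obtained by setting $T=0$. The reference loop is a jump linear system, and the two differ only on $D$.

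Two numbers describe its stability. Let $M_j=A$ if its $j$th attempt fails, and $M_j=F$ otherwise. By the Furstenberg–Kesten theorem [17],
$$\gamma=\lim_{j\to\infty}\frac1j\log\|M_j\cdots M_1\|\in[-\infty,\infty)$$
exists almost surely and is constant.

For a family $Y=(Y_i)_{i\in\mathcal I}$ of symmetric matrices, put $(\Gamma Y)_i=\sum_{i'}\Gamma_{ii'}Y_{i'}$ and
$$(\mathcal LY)_i=p_iA^\top(\Gamma Y)_iA+(1-p_i)F^\top(\Gamma^\nu Y)_iF .$$
Let $\varrho$ be the spectral radius of $\mathcal L$. Since $\mathbf E_i\|M_j\cdots M_1\|^2\le\operatorname{Tr}(\mathcal L^jI)_i$, the condition $\varrho<1$ implies $\gamma<0$. Neither number depends on $D$ or $T$.

## III. Event-triggered control of first-order systems

The scalar case shows the form of the answer. Let $n=\nu=1$ with a single input, $D=[-\epsilon,\epsilon]$, $T=\infty$ and $F=A+BK$.

### A. Control over perfect channel

For $|F|<1$, put $\sigma_j^2=W(1-F^{2j})/(1-F^2)$ and
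$$H(x,y)=\sum_{j\ge1}\big[\phi(y;F^jAx,\sigma_{j+1}^2)-\phi(y;F^jx,\sigma_j^2)\big].$$

**Proposition 1.** Suppose that there are no losses and $|F|<1$. The equation
$$\omega(y)=\phi\Big(y;0,\frac{W}{1-F^2}\Big)+\int_{-\epsilon}^{\epsilon}\omega(x)\big[\phi(y;Ax,W)+H(x,y)\big]dx$$
has a unique integrable solution on $D$. With $\Pi=(Q_x+K^2Q_u)/(1-F^2)$,
$$r=\frac1{1+\int_D\omega},\qquad J=\Pi W+r\,\big(Q_x+(A^2-1)\Pi\big)\int_Dx^2\omega(x)\,dx .$$

The kernel $H$ records the effect of one silent step on all later visits to $D$. It vanishes for the dead-beat gain.

### B. Control over lossy channel

For independent losses with $0<p<1$,
$$\gamma=p\log|A|+(1-p)\log|F|,\qquad \varrho=pA^2+(1-p)F^2 .$$
For $Q_x>0$, the next section gives three regimes. If $\varrho<1$, the loss is finite. If $\gamma<0$ but $\varrho\ge1$, triggering still saves communication, but the loss is infinite. If $\gamma\ge0$, the loss is infinite and $\tilde r=1$.

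## IV. Event-triggered control of higher-order systems

### A. Control over Markov channel

Write $z=(x,i)$ and $z'=(y,i')$ for points of $\mathbb X=\mathbb R^n\times\mathcal I$, and put $\mathbb D=D\times\mathcal I$. Integrals include a sum over the channel state. Define
$$S(z,z')=\Gamma_{ii'}\,\phi(y;Ax,W),\qquad C(z,z')=(1-p_i)(\Gamma^\nu)_{ii'}\,\phi(y;Fx,V),$$
$$U(z,z')=p_iS(z,z')+C(z,z').$$
Here $S$ describes a step with zero input, $C$ a received packet, and $U$ one attempt of the reference loop.

Let $S_{\mathbb D}$ be the restriction of $S$ to $\mathbb D\times\mathbb D$. On $\mathbb D$, define
$$m(z')=\lim_{j\to\infty}U^jC(z,z'),\quad H=\sum_{j\ge0}\big(SU^jC-U^jC\big),\quad G=\sum_{0\le l<T}S_{\mathbb D}^{\,l},\quad \mathcal K=GH. \tag{1}$$
The compositions in $m$ and $H$ are taken over all of $\mathbb X$. Thus $U^jC$ and $SU^jC$ are explicit finite mixtures of Gaussian densities, and they do not depend on $D$ or $T$.

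**Lemma 2.** Suppose that $\gamma<0$. The limits defining $m$ and $H$ converge geometrically, uniformly on compact sets, and $m$ does not depend on $z$. The equation
$$f=m+f\mathcal K \tag{2}$$
has exactly one solution in $L^1(\mathbb D)$.

Put $\omega=fG$. The proof shows that $\omega$ is the stationary density of silent steps, counted per attempt.

We keep track of four rewards. The function $c_\bullet$ is the expected reward of an attempt, including the execution of a received packet. The function $s_\bullet$ is the reward of a silent step. With
$$Q_\nu=\sum_{j<\nu}\big(\Phi_j^\top Q_x\Phi_j+K_j^\top Q_uK_j\big),\qquad \zeta=\sum_{j<\nu}\operatorname{Tr}(Q_xW_j),$$
they are as follows.

| $\bullet$ | $c_\bullet(x,i)$ | $s_\bullet(x,i)$ |
|---|---|---|
| time | $p_i+(1-p_i)\nu$ | $1$ |
| att (attempts) | $1$ | $0$ |
| rec (receptions) | $1-p_i$ | $0$ |
| cost | $p_i\,x^\top Q_xx+(1-p_i)(x^\top Q_\nu x+\zeta)$ | $x^\top Q_xx$ |

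For each reward, define a constant $a_\bullet$ and functions $v_\bullet$, $g_\bullet$ by
$$v_\bullet-Uv_\bullet=c_\bullet-a_\bullet,\qquad g_\bullet=s_\bullet+Sv_\bullet-v_\bullet . \tag{3}$$

These are finite linear systems. For the first three rewards, take $v_\bullet$ to depend only on $i$. Then (3) is the Poisson equation of the positive stochastic matrix
$$\hat\Gamma_{ii'}=p_i\Gamma_{ii'}+(1-p_i)(\Gamma^\nu)_{ii'}.$$
For the cost, assume $\varrho<1$ and take $v_{\rm cost}=x^\top\Pi_ix+\chi_i$, where
$$\Pi_i=(\mathcal L\Pi)_i+p_iQ_x+(1-p_i)Q_\nu .$$
The constants $\chi_i$ again solve a Poisson equation for $\hat\Gamma$. In all four cases, $a_\bullet$ and $g_\bullet$ are uniquely determined.

Finally, define
$$\Delta_\bullet=\sum_{q\ge0}\frac{(-1)^q}{q!}\int_{\mathbb D^q}\det\begin{bmatrix}a_\bullet&\big(m(z_l)\big)_{l}\\ \big(Gg_\bullet(z_j)\big)_{j}&\big(\mathcal K(z_j,z_l)\big)_{j,l}\end{bmatrix}dz_1\cdots dz_q , \tag{4}$$
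where $1\le j,l\le q$, and the term $q=0$ is $a_\bullet$.

**Theorem 3 (Communication rate).** Consider the loop of Section II, from any initial state. If $\gamma<0$, then $\Delta_{\rm time}\neq0$ and
$$r=\frac{a_{\rm rec}+\int_{\mathbb D}\omega g_{\rm rec}}{a_{\rm time}+\int_{\mathbb D}\omega g_{\rm time}}=\frac{\Delta_{\rm rec}}{\Delta_{\rm time}},\qquad \tilde r=\frac1{a_{\rm time}+\int_{\mathbb D}\omega g_{\rm time}}=\frac{\Delta_{\rm att}}{\Delta_{\rm time}} .$$
If $\gamma\ge0$, then $r=a_{\rm rec}/a_{\rm time}$ and $\tilde r=1/a_{\rm time}$, which are the rates of the reference loop.

**Theorem 4 (Control performance).** Consider the loop of Section II, from any initial state. If $\varrho<1$, then
$$J=\frac{a_{\rm cost}+\int_{\mathbb D}\omega g_{\rm cost}}{a_{\rm time}+\int_{\mathbb D}\omega g_{\rm time}}=\frac{\Delta_{\rm cost}}{\Delta_{\rm time}}<\infty .$$
If $\varrho\ge1$ and $Q_x\succ0$, then $J=\infty$.

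### B. Control over channel with independent losses

Let $|\mathcal I|=1$ and $\varrho<1$. Put $\ell=p+(1-p)\nu$ and $\Omega=Q_x+A^\top\Pi A-\Pi$. The reference loop has rate and loss
$$r_0=\frac{1-p}{\ell},\qquad J_0=\frac{p\operatorname{Tr}(\Pi W)+(1-p)\big(\operatorname{Tr}(\Pi V)+\zeta\big)}{\ell}.$$

**Corollary 5.** For independent losses, $\varrho<1$ and $T\ge1$,
$$r=\frac{1-p}{\ell+\int_D\omega},\qquad J=J_0+\Big(1-\frac r{r_0}\Big)\Bigg(\operatorname{Tr}(\Pi W)-J_0+\frac{\int_D\omega(x)\,x^\top\Omega x\,dx}{\int_D\omega}\Bigg). \tag{5}$$
If $D=[-\epsilon,\epsilon]^n$ and $\epsilon\to0$, then $1-r/r_0\sim m(0)(2\epsilon)^n/\ell$, and the last quotient in (5) equals $\frac13\epsilon^2\operatorname{Tr}\Omega+o(\epsilon^2)$.

For $\nu=1$ we have $J_0=\operatorname{Tr}(\Pi W)$. A communication saving of order $\epsilon^n$ then changes the loss by only $O(\epsilon^{n+2})$.

**Remark.** If also $F=0$, then $U^jC(z,\cdot)=(1-p)\phi(\cdot\,;0,V)$ for every $z$. Hence $\mathcal K=0$ and $\omega=mG$. Let $\mathcal F_l$ be the event that a packet is followed by at least $l$ silent steps. Then
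$$\frac1r=\nu+\frac p{1-p}+\sum_{l=1}^T\mathbf P(\mathcal F_l),$$
which is the reception rate of [1]. Likewise, $J$ reduces to the renewal ratio computed there. The attempt rate is $r/(1-p)$. This corrects the expression in the January 2015 version of [1], which is obtained by setting $p=0$ and therefore describes the lossless loop.

### C. Evaluation of the expressions

The convergence of (4) is governed by $d=\operatorname{rank}F$, the number of state directions that survive a packet. The constants below depend on the loop.

**Proposition 6.** Suppose that $\gamma<0$, and also that $\varrho<1$ in the case of the cost. If $d\ge1$, the $q$th term of (4) is
$$O\big(\exp(-\kappa\,q^{1+1/d}\log q)\big)$$
for some $\kappa>0$. If $d=0$, all terms with $q>|\mathcal I|$ vanish.

The formulas in [1] use integrals of dimension up to $nT$. Dimension $n$ is enough for approximation. Fix integers $L,N$ and proceed as follows.

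1. Replace $m$ by $U^NC(z_0,\cdot)$ for a fixed $z_0$, and keep the terms $j<N$ of $H$.
2. Write each of $S(z,\cdot)$, $H(z,\cdot)$ and $m$ as $\phi(y;0,W)$ times a function of $z'$. Replace that function by its Taylor polynomial of degree $L$ at $y=0$.
3. Let $\mathbf b(z')$ be the column of functions $y^\alpha\phi(y;0,W)\mathbb 1_{\{i'=\iota\}}$, for $|\alpha|\le L$ and $\iota\in\mathcal I$. Write the three results as $\mathbf s(z)\mathbf b$, $\mathbf h(z)\mathbf b$ and $\mathbf m\mathbf b$, with row vectors $\mathbf s,\mathbf h,\mathbf m$.
4. Form the matrices $\mathbf S=\int_{\mathbb D}\mathbf b\,\mathbf s$, $\mathbf H=\int_{\mathbb D}\mathbf b\,\mathbf h$ and $\mathbf G=\sum_{l<T}\mathbf S^l$.

**Proposition 7.** Under the assumptions of Proposition 6, there is $\lambda<1$ such that, for all large $L$ and $N$,
$$\int_{\mathbb D}\omega g_\bullet=\mathbf m\,(I-\mathbf G\mathbf H)^{-1}\mathbf G\int_{\mathbb D}\mathbf b\,g_\bullet+O\big(L^{-L/4}+\lambda^N\big).$$

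Every integral on the right is a sum of integrals over $D$ of a polynomial times a Gaussian. For a fixed lossless loop, accuracy $\delta$ needs a number of them that is polynomial in $\log(1/\delta)$. With losses, the mixtures grow exponentially in $N$, and the count we obtain is polynomial in $1/\delta$.

## V. Numerical Examples

We use the two plants of [1], with independent losses. All numbers follow from closed forms.

### A. Event-triggered control for first-order systems

Take $A=1.6$, $B=1$, $Q_x=1$, $\nu=1$ and $K=-1.1$, so that $F=0.5$. For every threshold and time-out, the loss is finite exactly when $p<25/77\approx0.325$. For $T\ge1$, triggering saves communication exactly when $p<\log2/\log3.2\approx0.596$.

### B. Event-triggered control for higher-order systems

Take $Q_x=I$ and
$$A=\begin{bmatrix}2.2&-1.2\\1&0\end{bmatrix},\quad B=\begin{bmatrix}0.8\\0.4\end{bmatrix},\quad K=\begin{bmatrix}-\frac{19}8&-\frac34\end{bmatrix}.$$
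With one command per packet, $F=\xi_1\xi_2^\top$, where $\xi_1=(0.3,\,0.05)^\top$ and $\xi_2=(1,\,-6)^\top$. Thus $d=1$ and $F^2=0$.

For $p=0$ and $T=\infty$, this is the unpacketized controller that [1] evaluates by simulation. Our expressions apply with
$$m(y)=\phi(y;0,W+FWF^\top),\qquad H(x,y)=\phi(y;FAx,W+FWF^\top)-\phi(y;Fx,W).$$

Now let $p>0$. The condition $\varrho<1$ is equivalent to $\sum_j\mathbf E\|M_j\cdots M_1\|^2<\infty$. Group the products by their factors $F$, and use $\xi_2^\top A^j\xi_1=6(1-1.2^j)$. The sum is finite exactly when $1.44p<1$ and
$$(1-p)\sum_{j\ge0}p^j(\xi_2^\top A^j\xi_1)^2=\frac{1.44p(1+1.2p)}{(1-1.44p)(1-1.2p)}<1 .$$
The loss is therefore finite exactly when $p<25/102\approx0.245$. With two commands per packet, the critical value is $25/36\approx0.694$.

## VI. Conclusions

Under the assumptions of Section II, exact evaluation of the trade-off needs no dead-beat controller, time-out or independence of losses. The memory that survives a packet is carried by one integral kernel on the silent region. Singular noise covariances and unbounded silent regions are not covered.

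## VII. Appendix

Throughout, $\kappa$ denotes a positive constant that depends only on the loop and may change from line to line.

**The chain of attempts.** Since $D$ is bounded and $W\succ0$, we have $\vartheta:=\sup_zS(z,\mathbb D)<1$. Hence $\|G\|\le1/(1-\vartheta)$, and the length of a silent period has a uniformly geometric tail. Extend $G$ by zero outside $\mathbb D$.

Let $R(z,\cdot)$ be the law of $(x_k,\theta_k)$ at the next attempt, given the value $z$ when the buffer runs out. Outside $\mathbb D$, $R(z,\cdot)=\delta_z$. Summing the increments of $\psi$ over the silent steps gives $R\psi=\psi+G(S\psi-\psi)$ for every measurable $\psi$ of at most quadratic growth.

The values $z_0,z_1,\dots$ of $(x_k,\theta_k)$ at the attempts therefore form a Markov chain with kernel
$$P=p_iS+CR=U+CG(S-I). \tag{6}$$
Both $P$ and $U$ are Feller, since they begin with a Gaussian step.

A *block* is the trajectory from one attempt to the next. Its expected reward, given its starting point, is $\bar c_\bullet=c_\bullet+CGs_\bullet$. By (3) and (6),
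$$\bar c_\bullet=a_\bullet+v_\bullet-Pv_\bullet+CGg_\bullet . \tag{7}$$

**Lemma 8.**

(i) Every $P$-invariant finite signed measure is a multiple of a probability measure. There is at most one invariant probability $\pi$.

(ii) If $\pi$ exists, the average of any nonnegative function of the blocks converges almost surely to its stationary mean, possibly infinite, from every initial state.

(iii) A Feller chain on $\mathbb X$ with no invariant probability almost surely spends a vanishing fraction of its steps in each compact set.

*Proof.* (i) If $\beta P=\beta$, then $|\beta|P\ge|\beta|$. The masses agree, so equality holds, and $\beta^+$ and $\beta^-$ are invariant. Every $P(z,\cdot)$ dominates a positive density on $\mathbb X\setminus\mathbb D$, and so does every nonzero invariant positive measure. Since $\beta^+$ and $\beta^-$ are mutually singular, one of them vanishes. Applying this to the difference of two invariant probabilities gives uniqueness.

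(ii) By uniqueness, the stationary chain of blocks is ergodic. Birkhoff's theorem gives the claim for $\pi$-almost every start. The null sets of $P((x,i),\cdot)$ depend only on $i$, and $\pi$ charges every channel state. Hence $P(z,\cdot)\ll\pi$ for every $z$, which extends the claim to every start.

(iii) This is the Krylov–Bogoliubov argument. Call the kernel $P'$. By the martingale strong law, almost surely the averages of $\psi(z_{l+1})-P'\psi(z_l)$ tend to zero for all $\psi$ in a countable dense subset of $C_c(\mathbb X)$, and hence for all $\psi\in C_c(\mathbb X)$.

Let $\beta$ be a vague limit point of the empirical measures. For $\psi\ge0$, the function $P'\psi$ is continuous and nonnegative, so $\beta P'\psi\le\beta\psi$. Thus $\beta P'\le\beta$, with equality because the masses agree. It follows that $\beta=0$. ∎

***Proof of Lemma 2:*** We first show that the reference loop forgets its initial state.

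The variables $j^{-1}\log\|M_j\cdots M_1\|$ are bounded above. By Fatou's lemma, there is $j_0$ with $\mathbf E_i\log\|M_{j_0}\cdots M_1\|<0$ for all $i$. This norm takes finitely many values, so $\max_i\mathbf E_i\|M_{j_0}\cdots M_1\|^\sigma<1$ for some $\sigma\in(0,1]$. Submultiplicativity and the Markov property give
$$\mathbf E_i\|M_j\cdots M_1\|^\sigma\le\kappa\lambda_0^j,\qquad 0<\lambda_0<1 .$$

The Gaussian form of $U$ gives
$$\|U((x,i),\cdot)-U((y,i),\cdot)\|\le\min\{2,\kappa|x-y|\}\le\kappa|x-y|^\sigma .$$
Run two copies from $(x,i)$ and $(y,i)$ for $j-1$ attempts with the same channel states, losses and noise. Then apply this bound to the last attempt. We obtain
$$\|U^j((x,i),\cdot)-U^j((y,i),\cdot)\|\le\kappa\lambda_0^j|x-y|^\sigma,\qquad j\ge1 .$$

Now let the initial channel states differ. Since $\hat\Gamma$ is positive, the copies can be coupled so that their channel states agree after $t$ attempts, except with probability at most $\lambda_1^t$, where $\lambda_1<1$. Their first moments grow at most like $\kappa_1^t$ for some $\kappa_1\ge1$. The distance after $j>t$ attempts is therefore at most
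$$2\lambda_1^t+\kappa\lambda_0^{j-t}\kappa_1^t(1+|x|+|y|).$$
Taking $t$ to be a small fixed fraction of $j$ gives, for some $\lambda<1$,
$$\|U^j(z,\cdot)-U^j(z',\cdot)\|\le\kappa\lambda^j(1+|x|+|y|). \tag{8}$$

Integrating (8) over $z'$ against $U(z,\cdot)$ shows that $U^j(z,\cdot)$ converges geometrically to a $U$-invariant probability $\mu$. By (8), $\mu$ does not depend on $z$. Integrating against $S(z,\cdot)$ shows that
$$Z=\sum_{j\ge0}(S-I)U^j$$
converges geometrically in total variation, uniformly for $z$ in compact sets. Each $Z(z,\cdot)$ has mass zero, and $Z-ZU=S-I$.

The density $C$ is bounded, and $m=\mu C$, $H=ZC$. This proves the convergence claims. As locally uniform limits, $m$ and $H$ are continuous, and hence so is $\mathcal K$.

We turn to (2). Suppose that $f=bm+f\mathcal K$ with $b\in\{0,1\}$, and put
$$\beta=b\mu+fGZ .$$
This signed measure has mass $b$. On $\mathbb D$ we have $\beta C=bm+fGH=f$. Also, $\beta-\beta U=fG(S-I)$. By (6), $\beta P=\beta$.

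If $b=0$, Lemma 8(i) gives $\beta=0$, and so $f=0$. Fredholm's theorem [12] states that, for a continuous kernel on a compact set, the absence of nonzero homogeneous solutions is equivalent to $\det(I-\mathcal K)\ne0$ and to unique solvability. Here
$$\det(I-\mathcal K)=\sum_{q\ge0}\frac{(-1)^q}{q!}\int_{\mathbb D^q}\det\big[\mathcal K(z_j,z_l)\big]\,dz_1\cdots dz_q. \tag{9}$$
Since $\mathcal K$ maps integrable functions to continuous ones, $I-\mathcal K$ is also invertible on $L^1(\mathbb D)$.

Finally, take $b=1$. By Lemma 8(i), $\beta$ is the invariant probability of $P$. Thus
$$\pi=\mu+fGZ,\qquad \pi CG=fG=\omega . \tag{10}$$
∎

**Lemma 9.** If $P$ has an invariant probability, then $\gamma<0$.

*Proof.* Take a closed ball containing $D$ in its interior, and let $\mathbb B$ be its product with $\mathcal I$. Let $\eta(z)$ be the mean hitting time of $\mathbb B$ for the $U$-chain, with $\eta=0$ on $\mathbb B$.

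The two chains can be run together until the $U$-chain enters $\mathbb D$. Hence $\eta$ is at most the mean hitting time for the $P$-chain. Since $\pi(\mathbb B)>0$, Kac's formula gives a point of $\mathbb B$ with finite mean return time under $P$. The step from that point dominates a positive density outside $\mathbb B$. Thus $U\eta=\eta-1<\infty$ almost everywhere outside $\mathbb B$.

Fix $i$. Expanding the Gaussian exponents shows that $U\eta(x,i)$ is a sum of at most two terms of the form
$$e^{-x^\top\Lambda x}\int e^{x^\top y}\,\beta(dy),\qquad \beta\ge0 .$$
Each integral is a convex function of $x$ that is finite almost everywhere outside a ball. It is therefore finite and continuous everywhere.

Consequently $\eta$ is finite, and $U\eta\le\eta-1+\kappa\mathbb 1_{\mathbb B}$. Summing this inequality gives
$$\liminf_{j\to\infty}\frac1j\sum_{l<j}U^l(z,\mathbb B)\ge\frac1\kappa .$$
By Lemma 8(iii) and bounded convergence, $U$ has an invariant probability.

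Observe the $U$-chain at its returns to one fixed channel state. This gives a recursion $X_{l+1}=\mathsf A_{l+1}X_l+\mathsf b_{l+1}$ with independent, identically distributed coefficients. The normalized restriction of the invariant law of $U$ to that channel state is invariant for the recursion.

Bougerol and Picard [16] proved the following. Suppose that $\mathbf E\log^+\|\mathsf A_1\|$ and $\mathbf E\log^+|\mathsf b_1|$ are finite, and that no proper affine subspace is almost surely invariant. Then the recursion has an invariant probability (equivalently, a nonanticipative stationary solution) if and only if its top Lyapunov exponent is negative.

Here the logarithmic moments are finite because the return time has a geometric tail. No proper affine subspace is invariant because $\mathsf b_1$ has a density given $\mathsf A_1$. The exponent equals $\gamma$ times the mean return time. Hence $\gamma<0$. ∎

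***Proof of Theorem 3:*** Suppose that $\gamma<0$. For the first three rewards, $v_\bullet$ is bounded. Integrating (7) against $\pi$ and using (10) gives
$$\pi\bar c_\bullet=a_\bullet+\int_{\mathbb D}\omega g_\bullet . \tag{11}$$
By Lemma 8(ii), this is the almost sure average reward per block. The mean block length $\pi\bar c_{\rm time}$ is finite and at least one. Rewards are nonnegative, so the total at any time lies between the totals at the adjacent attempts. The average per time step is therefore $\pi\bar c_\bullet/\pi\bar c_{\rm time}$.

To obtain the series, put $\psi=Gg_\bullet$ and $(\psi\otimes m)(z,z')=\psi(z)m(z')$. Replace $a_\bullet$ by $1$ in (4). By a Schur complement, the series then agrees term by term with the series (9) for $\det(I-\mathcal K+\psi\otimes m)$. By (2),
$$I-\mathcal K+\psi\otimes m=(I+\psi\otimes f)(I-\mathcal K).$$
Fredholm determinants are multiplicative [12], so this determinant equals $(1+\int f\psi)\det(I-\mathcal K)$. Linearity in the first column of (4) now gives
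$$\Delta_\bullet=\Big(a_\bullet+\int_{\mathbb D}\omega g_\bullet\Big)\det(I-\mathcal K). \tag{12}$$
The last factor is nonzero, which proves the first part.

Suppose now that $\gamma\ge0$. By Lemmas 9 and 8(iii), the chain $(z_l)$ visits $\mathbb B$ with frequency zero. We claim that, for the first three rewards,
$$|CGg_\bullet(z)|\le\kappa P(z,\mathbb B).$$
For $T=0$, the left side vanishes. For $T\ge1$, it is at most $\kappa C(z,\mathbb D)$. A silent step from $\mathbb D$ lands in $\mathbb B\setminus\mathbb D$ with probability bounded below, and the next attempt then takes place there. Thus $C(z,\mathbb D)\le\kappa P(z,\mathbb B)$, which proves the claim.

By the martingale strong law, the averages of $P(z_l,\mathbb B)-\mathbb 1_{\mathbb B}(z_{l+1})$ tend to zero. Hence so do the averages of $CGg_\bullet(z_l)$. The same law and telescoping show that the averages of $(v_\bullet-Pv_\bullet)(z_l)$ tend to zero.

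The block rewards have uniformly bounded conditional second moments, so their averages differ from those of $\bar c_\bullet(z_l)$ by $o(1)$. By (7), the average reward per block is $a_\bullet$. Taking ratios completes the proof. ∎

***Proof of Theorem 4:*** Suppose that $\varrho<1$. Then $\gamma<0$, so $\pi$ exists. Put $Y=\sum_{j\ge0}\mathcal L^jI$ and $v(x,i)=x^\top Y_ix\ge0$. Then $Uv\le v-|x|^2+\kappa$. Since $CG(Sv-v)$ is bounded, (6) gives
$$Pv\le v-|x|^2+\kappa .$$
Summing from a fixed initial state shows that the expected averages of $|x|^2$ along $(z_l)$ are bounded. By Lemma 8(ii) and Fatou's lemma, $\int|x|^2d\pi<\infty$. Thus $v_{\rm cost}$ is $\pi$-integrable, and the derivations of (11) and (12) apply to the cost.

Now suppose that $\varrho\ge1$ and $Q_x\succ0$. A block starting at $(x,i)$ costs at least $x^\top Q_xx$. By the preceding proof, the average block length has a finite limit. It therefore suffices to show that the averages of $|x|^2$ along $(z_l)$ tend to infinity.

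If $P$ has no invariant probability, this follows from Lemma 8(iii). Otherwise, by Lemma 8(ii), we must rule out $\int|x|^2d\pi<\infty$.

The map $\mathcal L$ preserves the cone of positive semidefinite families. By the Perron–Frobenius theorem for cones, $\mathcal LY=\varrho Y$ for some nonzero $Y$ in this cone. Put $v(x,i)=x^\top Y_ix$. Since $W,V\succ0$ and $\Gamma$ is positive, $Uv>\varrho v\ge v$ everywhere. Define
$$b=\max_{\mathbb D}v,\qquad \psi=(v-b)^+ .$$
Where $v>b$, we have $U\psi\ge Uv-b>\psi$. Where $v\le b$, we have $U\psi>0=\psi$, because $U$ has a positive density.

Since $\psi$ vanishes on $\mathbb D$, also $R\psi\ge\psi$. Therefore $P\psi\ge U\psi>\psi$ everywhere. If $\pi$ had a finite second moment, this would contradict $\pi P\psi=\pi\psi<\infty$. ∎

***Proof of Corollary 5:*** With one channel state, (3) gives
$$a_{\rm time}=\ell,\quad g_{\rm time}=1,\quad a_{\rm rec}=1-p,\quad g_{\rm rec}=0,$$
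$$a_{\rm cost}=\ell J_0,\quad g_{\rm cost}=x^\top\Omega x+\operatorname{Tr}(\Pi W).$$
Moreover, $\omega\ge f=\pi C>0$ on $D$. Substitution in Theorems 3 and 4 gives (5).

For $\epsilon\le1$, the functions $m,H,S$ on $D$ and the norm of $G$ are bounded independently of $\epsilon$. Hence $f=m+O(\epsilon^n)$ and $\omega=f+O(\epsilon^n)$, uniformly on $D$ as $\epsilon\to0$. Thus $\omega\to m(0)>0$ uniformly. Integrating over the box gives both expansions. ∎

***Proof of Proposition 1:*** Here $U=C$ and $C^j(x,y)=\phi(y;F^jx,\sigma_j^2)$, so (1) gives the stated kernels. For $T=\infty$, the relation $\omega=fG$ is equivalent to $f=\omega-\omega S_{\mathbb D}$. Thus (2) is equivalent to $\omega=m+\omega(S_{\mathbb D}+H)$. Apply Lemma 2 and Corollary 5. ∎

***Proof of Proposition 6:*** We begin with an expansion of the Gaussian density. Let $\Sigma\succ0$, and let $E\subset\mathbb R^n$ be a subspace of dimension $d$. Let $\hat y\in\mathbb R^d$ be the orthonormal coordinates of the projection of $\Sigma^{-1/2}y$ onto $\Sigma^{-1/2}E$. For $\xi\in E$,
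$$\phi(y;\xi,\Sigma)=\sum_{\alpha\in\mathbb N_0^d}e_\alpha(\xi)b_\alpha(y),\qquad e_\alpha(\xi)=\frac{\hat\xi^\alpha e^{-|\hat\xi|^2/2}}{\sqrt{\alpha!}},\quad b_\alpha(y)=\frac{\hat y^\alpha\phi(y;0,\Sigma)}{\sqrt{\alpha!}} . \tag{13}$$
Since $\sum_\alpha e_\alpha^2=1$, we have $|e_\alpha|\le1$, however large $\xi$ is.

Put $\beta_\alpha=\int_D|b_\alpha|$ and $c_D=\max_D|\hat y|^2$. The Cauchy–Schwarz inequality with weights $2^{-|\alpha|}$ gives, for $t\ge1$,
$$\sum_\alpha t^{|\alpha|}\beta_\alpha\le2^{d/2}e^{c_Dt^2}. \tag{14}$$

Take $\Sigma=V$ and $E=\operatorname{range}F$. As in the proof of (12), it suffices to bound the $q$th term of (9) for the kernels $\mathcal K$ and $\mathcal K-\psi\otimes m$. Each is the composition of a signed kernel of bounded total variation with $C$. By (13), each has the form
$$\sum_{\alpha,\iota}a_{\alpha\iota}(z)\,b_\alpha(y)\mathbb 1_{\{i'=\iota\}},\qquad |a_{\alpha\iota}|\le\kappa .$$

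By the Cauchy–Binet formula, the $q$th term is, up to sign, a sum over sets of $q$ distinct pairs $(\alpha_j,\iota_j)$ of the determinants
$$\det\Big[\int_Db_{\alpha_j}(y)\,a_{\alpha_l\iota_l}(y,\iota_j)\,dy\Big]_{j,l}.$$
For $d=0$ there are only $|\mathcal I|$ pairs, which proves the last claim.

For $d\ge1$, Hadamard's inequality bounds each determinant by $q^{q/2}\kappa^q\prod_j\beta_{\alpha_j}$. At most $|\mathcal I|l^d$ pairs have $|\alpha|<l$. Any $q$ distinct pairs therefore have total degree at least
$$n_q=\frac q2\Big\lfloor\big(q/(2|\mathcal I|)\big)^{1/d}\Big\rfloor .$$
By (14) and $q^{q/2}\le q!$, the absolute value of the $q$th term is at most
$$\big(\kappa|\mathcal I|2^{d/2}e^{c_Dt^2}\big)^q\,t^{-n_q}.$$
Choose $t=q^{1/(2d)}$. The logarithm of this bound is $O(q^{1+1/d})-\frac{n_q}{2d}\log q$, which proves the estimate. ∎

***Proof of Proposition 7:*** By Lemma 2, the first step changes $m$ and $H$ by $O(\lambda^N)$, uniformly on $\mathbb D$.

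Recall that $V\succeq W$. For each channel state, $S(z,\cdot)$ and the truncated $H(z,\cdot)$ and $m$ are therefore convolutions of $\phi(\cdot\,;0,W)$ with signed measures. The total variations of these measures are bounded uniformly in $z\in\mathbb D$ and $N$.

Apply (13) with $\Sigma=W$ and $E=\mathbb R^n$. The second step discards exactly the terms with $|\alpha|>L$. By (14) with $t=\sqrt L$, their $L^1(\mathbb D)$ norm is at most
$$\kappa e^{c_DL}L^{-L/2}=O(L^{-L/4}).$$

Thus $m$ changes by $O(L^{-L/4}+\lambda^N)$ in $L^1(\mathbb D)$, and $S_{\mathbb D}$ and $H$ change by the same order in operator norm. Since $\|S_{\mathbb D}\|\le\vartheta<1$, so does $G$. Since $I-GH$ is invertible, its perturbation is invertible for large $L$ and $N$, and the inverse also changes by that order. The same bound follows for $\omega=m(I-GH)^{-1}G$.

Finally, the entries of $\mathbf b$ are linearly independent on $\mathbb D$, because $D$ has positive volume. Their span contains the approximation of $m$ and is invariant under the approximate operators. These act on it by the matrices $\mathbf S$ and $\mathbf H$, which gives the stated formula. ∎
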